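# A SHORT DRIFT PROOF OF THE GENERATION–SELECTION BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In generate-and-select optimization, a generator adds candidates to a growing pool and a selector decides which of them to evaluate. The main theorem of Anonymous (2027) bounds expected simple regret by an exponentially decaying term plus a selection term whose coefficient does not involve the generator's success probability. Its proof uses geometric phases, a coupling of waiting times, a Chernoff bound, and a charging argument. We prove the theorem under the same hypotheses without these tools. The expected regret of the best pool member satisfies a linear recursion, and it suffices to sum this recursion and average over the final rounds. The constants improve from $(3,1/24,8)$ to $(1,1/2,2)$, and an example shows that the argument yields every triple of constants for which the theorem is true.

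## 1 INTRODUCTION

When a search space is too large to enumerate, an optimizer can ask a generative model for candidates and spend its evaluations on a few of them. Progress may then stall because the generator has offered nothing better, or because the selector has overlooked what was offered. These failures interact, since later proposals depend on earlier evaluations.

Anonymous (2027) analyze this interaction in their generate-and-select (GAS) framework. They assume that in each round, with probability at least $p$, the pool contains a candidate that closes a fraction $\alpha$ of the current gap. Their main theorem states that

$$\mathbb{E}[r_{T+1}]\le C_1\,\mathbb{E}[r_1]\,e^{-c\alpha pT}+\frac{C_2}{\alpha}\,\frac{\mathbb{E}[L_T]}{T},\tag{1}$$

where $r_{T+1}$ is the simple regret after $T$ evaluations and $L_T$ is the total improvement missed by the selector. They obtain $(C_1,c,C_2)=(3,1/24,8)$.

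They also examine a one-step argument, which gives only $\mathbb{E}[r_{T+1}]\le(\mathbb{E}[r_1]+\mathbb{E}[L_T])/(\alpha pT)$. This loses the exponential decay and puts a factor $1/p$ on the selection term, so they prove (1) by following the process across many rounds. This raises a question: *Can a one-step argument give the full bound?*

It can, if it tracks the best candidate *in the pool* instead of the best candidate *evaluated*. The expected regret of the best pool member contracts at rate $\alpha p$, and selection errors enter its recursion with coefficient $p(1-\alpha)$. Summing the recursion cancels the two factors of $p$.

**Contributions.**

- **Proof.** We derive (1) from one conditional expectation, one summation, and one average. The whole proof is in Appendix 6.1 and invokes no outside result.
- **Constants.** The proof gives $C_1=1$ and $C_2=1/(1-c)$ for every $c\in(0,1)$. These values are optimal.
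- **Consequences.** The same calculation covers ideal selection and accuracy-dependent success probabilities. It also removes a factor $1/p$ from the selection term in the known cumulative regret bound.

## 2 RELATED WORK

We first compare with the existing proof, then give the sources of the techniques we use.

**The generation–selection bound.** The model, the regret decomposition, and the theorem are due to Anonymous (2027), as is the insight that retaining candidates avoids the factor $1/p$. Their proof (their Appendix 10.3) is the only earlier one we know. It divides the run into phases according to the size of the gap. Rounds spent waiting for a useful candidate are coupled to independent geometric variables and counted with a Chernoff bound. Each other round either ends a phase or is charged to selection regret. Our argument is closest to their weaker one-step calculation (their equation 18). We change the quantity tracked and measure it against the ideal exponential trajectory.

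**Drift and perturbed contractions.** Proving that a potential shrinks by a fixed fraction in expectation is the method of multiplicative drift (Doerr et al., 2012). Fixed-budget versions appear in Lengler & Spooner (2015) and Kötzing & Witt (2020). Contractions with additive errors are standard in the analysis of inexact gradient methods (Schmidt et al., 2011). Averaging over the final rounds is suffix averaging (Rakhlin et al., 2012), which Stich (2019) uses to combine an exponentially decaying initial error with a $1/T$ term. We claim none of these techniques as new. Our contribution is the recursion that makes them sufficient for (1).

**Other guarantees for generated candidates.** Ren et al. (2026) assume a fixed additive improvement with positive probability and analyze a UCB selector. Yu et al. (2026) bound regret through the generator's coverage and the mass it places on high-acquisition designs. These results concern particular selection rules, whereas (1) allows any selector.

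## 3 PROBLEM SETTING

We use the model and notation of Anonymous (2027). The domain $\mathcal X$ is countable, and the objective $f:\mathcal X\to\mathbb R$ is random with $\mathbb E[\sup_x|f(x)|]<\infty$. Initially, a finite nonempty set $\mathcal X_0$ has been evaluated. In round $t\ge1$, the generator proposes a finite set $\mathcal P_t$ and the pool becomes $\mathcal X_t=\mathcal X_{t-1}\cup\mathcal P_t$. The selector then picks $x_t\in\mathcal X_t$, possibly a point already evaluated, and observes $f(x_t)$.

Let $\mathcal F_t$ be the history just before generation in round $t$. It contains the initial state and all earlier proposals, selections, and observations. No independence is assumed. The best pool value and the best value evaluated before round $t$ are

$$v_t=\max_{x\in\mathcal X_t}f(x),\qquad m_t=\max\{f(x):x\in\mathcal X_0\cup\{x_1,\dots,x_{t-1}\}\}.$$

The benchmark $f^\dagger$ is the supremum of $f$ over the reachable points, meaning those that can enter the pool with positive probability under some selector, given $f$ and the initial state. It is determined by $f$ and the initial state, and $f^\dagger\ge v_t$ almost surely. The simple regret before round $t$ is $r_t=f^\dagger-m_t$. The only integrability needed for the main theorem is $\mathbb E[r_1]<\infty$.

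## 4 THEORETICAL ANALYSIS

We record the hypotheses, state the bound, and describe its consequences. All proofs are in Appendix 6.

### 4.1 Regret decomposition and the improvement assumption

For $t\ge0$, the generator regret is $g_t=f^\dagger-v_t$ and the selection regret is $\ell_t=v_t-m_{t+1}$. Put $L_T=\sum_{t=1}^T\ell_t$. Every evaluated point is in the pool, and the initial pool is fully evaluated. Hence

$$r_{t+1}=g_t+\ell_t,\qquad g_t,\ell_t\ge0,\qquad \ell_0=0,\qquad g_0=r_1.\tag{2}$$

The pool and the evaluated set only grow, so $g_t$ and $r_t$ are nonincreasing. In particular, $g_t$, $\ell_t$, and $r_t$ lie in $[0,r_1]$ and are integrable.

**Improvement assumption.** There are $\alpha\in(0,1)$ and $p\in(0,1]$ such that, for every $t\ge1$, almost surely on $\{r_t>0\}$,

$$\mathbb P\big(v_t\ge m_t+\alpha r_t\mid\mathcal F_t,f\big)\ge p.\tag{3}$$

The event in (3) can be rewritten as $A_t=\{g_t\le(1-\alpha)r_t\}$. It occurs automatically when $r_t=0$, so (3) holds in that case too.

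### 4.2 Main result

**Theorem 1 (Generation–selection bound).** *For any generator and selector satisfying (3), any $c\in(0,1)$, and any integer $T\ge1$,*

$$\mathbb E[r_{T+1}]\le\mathbb E[r_1]\,e^{-c\alpha pT}+\frac{1}{(1-c)\alpha}\,\frac{\mathbb E[L_T]}{T}.\tag{4}$$

Taking $c=1/2$ gives (1) with $(C_1,c,C_2)=(1,1/2,2)$. This implies both Theorem 1 of Anonymous (2027) and its explicit form, their Theorem 2.

**Optimal constants.** A larger $c$ speeds up the decay of the first term in (4) and enlarges the second. This tradeoff cannot be improved.

**Proposition 2 (Admissible constants).** *Positive constants $C_1,c,C_2$ make (1) valid for all $\alpha,p,T$ and all processes satisfying (3) if and only if*

$$C_1\ge1,\qquad c<1,\qquad C_2\ge\frac1{1-c}.$$

### 4.3 Consequences

Define the cumulative pool regret and cumulative evaluation regret by

$$R_T^{\mathrm{pool}}=\sum_{t=1}^T\big(v_t-f(x_t)\big),\qquad R_T^{\mathrm{eval}}=\sum_{t=1}^T\big(f^\dagger-f(x_t)\big).$$

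Since $f(x_t)\le m_{t+1}$, we have $L_T\le R_T^{\mathrm{pool}}$.

**Corollary 3.** *Under (3):*

*(a) If $L_T=0$ almost surely, then $\mathbb E[r_{T+1}]\le(1-\alpha p)^T\,\mathbb E[r_1]$.*

*(b) $\mathbb E[r_{T+1}]\to0$ if and only if $\mathbb E[L_T]/T\to0$.*

*(c) $\mathbb E[R_T^{\mathrm{eval}}]\le\mathbb E[r_1]/(\alpha p)+\mathbb E[R_T^{\mathrm{pool}}]/\alpha$.*

*If (3) is assumed only on $\{r_t>\epsilon\}$ for some $\epsilon>0$, with $p$ allowed to depend on $\epsilon$, then:*

*(d) Inequality (4) holds with $\epsilon$ added to its right side.*

Parts (a), (b), and (d) recover equations 17, 16, and 21 of Anonymous (2027), the last with better constants. Part (c) strengthens their equation 19, in which pool regret is divided by $\alpha p$.

## 5 CONCLUSION

The generation–selection bound follows from a linear recursion for expected generator regret. Retention of candidates enters through the inequality $g_t\le g_{t-1}$, which says that an unsuccessful generation round cannot hurt the pool. This is enough to obtain the bound with optimal constants.

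The improvement assumption remains a hypothesis about the generator, and bounding $L_T$ for a given selector remains a separate task. In particular, we have not revisited the Thompson-sampling pool-regret bound of Anonymous (2027), which can be substituted into (4) unchanged.

## 6 APPENDIX: THEORETICAL DETAILS AND PROOFS

Throughout, $\theta=1-\alpha p\in(0,1)$ and $z_+=\max\{z,0\}$.

### 6.1 Proof of the generation–selection bound

**Proof strategy.** We derive a recursion for $\mathbb E[g_t]$, sum its excess over $\theta^t\mathbb E[r_1]$, and average over the final rounds.

**One round.** The decrease $g_{t-1}-g_t$ is always nonnegative. On $A_t$ it is at least

$$b_t:=g_{t-1}-(1-\alpha)r_t=\alpha g_{t-1}-(1-\alpha)\ell_{t-1},$$

where the equality uses (2). Since $b_t$ is determined by $(\mathcal F_t,f)$, assumption (3) gives

$$\mathbb E[g_{t-1}-g_t]\ge\mathbb E\big[\mathbf 1_{A_t}(b_t)_+\big]\ge p\,\mathbb E[(b_t)_+]\ge p\,\mathbb E[b_t].$$

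Rearranging,

$$\mathbb E[g_t]\le\theta\,\mathbb E[g_{t-1}]+p(1-\alpha)\,\mathbb E[\ell_{t-1}].\tag{5}$$

**Summing.** Let $h_t=\big(\mathbb E[g_t]-\theta^t\mathbb E[r_1]\big)_+$ and $H=\sum_{t=1}^Th_t$. Subtracting $\theta^t\mathbb E[r_1]$ from (5) and taking positive parts gives

$$h_t\le\theta h_{t-1}+p(1-\alpha)\,\mathbb E[\ell_{t-1}].$$

Sum over $t=1,\dots,T$. Since $h_0=\ell_0=0$, we get $H\le\theta H+p(1-\alpha)\mathbb E[L_T]$. As $1-\theta=\alpha p$, the factor $p$ cancels, leaving

$$H+\mathbb E[L_T]\le\frac{\mathbb E[L_T]}{\alpha}.\tag{6}$$

**Averaging.** For each integer $t\in[cT,T]$ we have $\theta^t\le e^{-c\alpha pT}$ and $r_{T+1}\le r_{t+1}=g_t+\ell_t$. Therefore

$$\mathbb E[r_{T+1}]\le e^{-c\alpha pT}\,\mathbb E[r_1]+h_t+\mathbb E[\ell_t].$$

There are $T-\lceil cT\rceil+1\ge(1-c)T$ such integers. By (6), the corresponding terms $h_t+\mathbb E[\ell_t]$ sum to at most $\mathbb E[L_T]/\alpha$. Averaging over these $t$ proves (4). ∎

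### 6.2 Optimality of the constants

Theorem 1 shows that the conditions of Proposition 2 are sufficient. For necessity, suppose that (1) always holds with $C_1,c,C_2$.

Take $\mathcal X=\{0,1,2,\dots\}$, $\mathcal X_0=\{0\}$, and the deterministic objective $f(j)=-(1-\alpha)^j$. When the largest evaluated index is $j$, the generator proposes $j+1$ with probability $p$ and proposes $j$ otherwise. Every index is reachable, so $f^\dagger=0$ and $r_1=1$. Assumption (3) holds because $j+1$ closes exactly a fraction $\alpha$ of the gap at $j$.

**The constant $C_1$.** Let $T=1$ and select the largest index in the pool. Then $L_1=0$ and $\mathbb E[r_2]=1-\alpha p$, so (1) gives $1-\alpha p\le C_1$. Letting $p\downarrow0$ yields $C_1\ge1$.

**The constants $c$ and $C_2$.** Let $p=1$ and fix $0<u<\min\{c,1\}$. Choose $\alpha$ small enough that $-u\log(1-\alpha)<c\alpha$. Given $T$, put $s=\lfloor uT\rfloor$ and select $x_t=\min\{t,s\}$. This selector misses nothing in the first $s$ rounds, and afterwards ignores the available point $s+1$. Thus

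$$r_{T+1}=(1-\alpha)^s,\qquad L_T=(T-s)\,\alpha(1-\alpha)^s.$$

Dividing (1) by $(1-\alpha)^s$ gives

$$1\le C_1e^{-c\alpha T}(1-\alpha)^{-s}+C_2\,(1-s/T).$$

By the choice of $\alpha$, the first term tends to zero as $T\to\infty$. Hence $C_2(1-u)\ge1$. Letting $u\uparrow\min\{c,1\}$ rules out $c\ge1$ and gives $C_2\ge1/(1-c)$. ∎

### 6.3 Convergence, cumulative regret, and limited accuracy

We prove the four parts of Corollary 3 with the notation of Appendix 6.1.

**(a) Ideal selection.** If $L_T=0$, then (6) gives $h_T=0$. Therefore $\mathbb E[r_{T+1}]=\mathbb E[g_T]\le\theta^T\mathbb E[r_1]$.

**(b) Convergence.** If $\mathbb E[L_T]/T\to0$, apply (4). For the converse we follow Anonymous (2027). By (2), $\mathbb E[L_T]/T\le T^{-1}\sum_{t=1}^T\mathbb E[r_{t+1}]$, and the averages of a sequence tending to zero also tend to zero.

**(c) Cumulative regret.** By (6),

$$\sum_{t=1}^T\mathbb E[g_t]\le\mathbb E[r_1]\sum_{t=1}^T\theta^t+H\le\frac{\mathbb E[r_1]}{\alpha p}+\frac{1-\alpha}{\alpha}\,\mathbb E[L_T].$$

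The claim follows from $R_T^{\mathrm{eval}}=\sum_{t=1}^Tg_t+R_T^{\mathrm{pool}}$ and $L_T\le R_T^{\mathrm{pool}}$.

**(d) Limited accuracy.** Since $g_{t-1}\le r_t$, we have $b_t\le\alpha r_t$. Thus $(b_t-\alpha\epsilon)_+$ vanishes unless $r_t>\epsilon$, and on that event (3) is available. Consequently,

$$\mathbb E[g_{t-1}-g_t]\ge\mathbb E\big[\mathbf 1_{A_t}(b_t-\alpha\epsilon)_+\big]\ge p\,\mathbb E[b_t]-\alpha p\epsilon,$$

which rearranges to

$$\mathbb E[g_t]-\epsilon\le\theta\big(\mathbb E[g_{t-1}]-\epsilon\big)+p(1-\alpha)\,\mathbb E[\ell_{t-1}].$$

Now set $h_t=\big(\mathbb E[g_t]-\epsilon-\theta^t\mathbb E[r_1]\big)_+$. Again $h_0=0$, so the summing step gives (6) unchanged. The averaging step then gives (4) with $\epsilon$ added. ∎
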